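\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cI{\mathcal I}
\def\cE{\mathcal E}
\def\cW{\mathcal W}
\def\RR{\mathbb R}

\title[Time stepping for fractional powers]{Time Stepping for Fractional Powers of Elliptic Operators: Root-Exponential Convergence and a Projected Scheme Asymptotically Below Stahl's Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\cA_h$ be symmetric positive definite with largest eigenvalue $\lambda_M$, and let $0<\alpha<1$. Duan, Lazarov and Pasciak approximate $\cA_h^{-\alpha}v$ by $K$ time steps of a Pad\'e recurrence of order $2m$, with error $O((K/\log\lambda_M)^{-2m})$. We show that for every fixed $m$ the same recurrence has error $O(e^{-c\sqrt K})$, independently of $\lambda_M$, on a suitable grid containing backward steps. Such steps are necessary.

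When $\cA_h$ is a conforming discretization of a symmetric coercive second order elliptic operator on a bounded domain in $\RR^d$, we go further. A Galerkin projection onto the iterates for $m=1$, on another grid, has error $O(K^{-\alpha/d}e^{-2\pi\sqrt{\alpha K}})$ after $K$ shifted solves, uniformly in $h$. This is smaller, by a factor of order $K^{-\alpha/d}$, than the error of best uniform rational approximation on a half-line. The order is optimal among all methods returning a rational function of $\cA_h$ applied to $v$, adaptive ones included. We prove optimality for every $d$ in the class of operators obeying the Weyl-type eigenvalue bound that we use, and for the finite element Laplacian when $d=1$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and problem formulation}
Fractional powers of elliptic operators are a standard model of nonlocal diffusion. Their discretizations are dense, so one usually applies them by solving several sparse shifted problems. We ask how many such problems are needed.

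Let $\Omega\subset\RR^d$ be a bounded Lipschitz domain, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Suppose that
\begin{equation}\label{form}
A(w,\phi)=\int_\Omega\big(a\nabla w\cdot\nabla\phi+q\,w\phi\big)\,dx
\end{equation}
is bounded on $H^1_0(\Omega)$ and that $A(w,w)\ge a_0\|\nabla w\|^2$ with $a_0>0$. On a subspace $V_h\subset H_0^1(\Omega)$ of dimension $M$, define $\cA_h$ by $(\cA_hw,\phi)=A(w,\phi)$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_M$. Given $v\in V_h$ and $\alpha\in(0,1)$, we seek $\cA_h^{-\alpha}v$.

We measure cost by the number of systems with an operator $\cA_h+\sigma\cI$ that are solved, and we assume exact arithmetic. Methods that combine several spatial meshes, such as \cite{Banjai}, lie outside this cost model.

\subsection{The method of Vabishchevich and earlier results}
Take $0<\delta<\lambda_1$ and $\cB=\cA_h-\delta\cI$. Vabishchevich \cite{Vab} proposed to follow the curve $(\delta\cI+t\cB)^{-\alpha}v$ from $t=0$ to $t=1$. Duan, Lazarov and Pasciak \cite{DLP} do so with the diagonal Pad\'e approximant $r_m$ of $(1+x)^{-\alpha}$:
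\begin{equation}\label{rec}
U_0=\delta^{-\alpha}v,\qquad U_l=r_m\big(k_l\cB(\delta\cI+t_{l-1}\cB)^{-1}\big)U_{l-1},\quad l=1,\dots,K.
\end{equation}
Here $t_0=0$, $t_K=1$ and $k_l=t_l-t_{l-1}$. Each step costs $m$ solves. Their main theorem concerns a geometrically refined grid with $K=(L+1)N$ steps, $L=\lceil\log_2\lambda_M\rceil$, and states that
\begin{equation}\label{old}
\|\cA_h^{-\alpha}v-U_K\|\le CN^{-2m}\|v\|.
\end{equation}
Duan \cite{Duan} let $m$ grow and obtained the bound $C\,32^{-n/\lceil\log_2(\lambda_M/\delta)\rceil}\|v\|$ for $n$ solves. At fixed cost, both estimates deteriorate as $h\to0$. So do the geometric rates for rational interpolation on a bounded interval \cite{BBL}.

Bounds independent of $h$ are known for other methods. Sinc quadrature \cite{BP} converges like $e^{-c\sqrt n}$. The best bound we know comes from best uniform rational approximation (BURA) \cite{HLMMP}. If $E_n$ is the least uniform error in approximating $x^\alpha$ on $[0,1]$ by rational functions of degree $n$, then Stahl \cite{Stahl} proved
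\begin{equation}\label{stahl}
\lim_{n\to\infty}e^{2\pi\sqrt{\alpha n}}E_n=4^{1+\alpha}\sin\pi\alpha .
\end{equation}
The resulting bound is $\lambda_1^{-\alpha}E_n\|v\|$. Danczul and Hofreither \cite{DH} obtain the same order for the rational Krylov method with the BURA poles.

\subsection{Our contributions}
We improve \eqref{old} in two stages. Below, $\lambda_*>0$ is a known lower bound for $\lambda_1$.

First, we keep \eqref{rec} with any fixed $m$ and choose only $\delta$ and the grid. No increasing grid gives an order better than $K^{-2m}$ (Corollary~\ref{barrier}). However, on a grid in which about one step in three goes backward,
\[
\|\cA_h^{-\alpha}v-U_K\|\le C\lambda_*^{-\alpha}\exp\Big(-\pi\sqrt{\tfrac{2\alpha K}{3(1+\alpha)}}\Big)\|v\|
\]
for every symmetric positive definite $\cA_h$ (Theorem~\ref{thmA}). The exponent is smaller than that in \eqref{stahl}.

Second, we take $m=1$ and replace $U_K$ by the Galerkin approximation $\widehat U_K$ from the span of the iterates. This requires no further solves. We assume
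\begin{equation}\label{weyl}
\lambda_j\ge\lambda_*\,j^{2/d},\qquad j=1,\dots,M.
\end{equation}
For \eqref{form}, this holds with an explicit $\lambda_*$, without any assumption on the mesh or on elliptic regularity. Our main result, Theorem~\ref{thmB}, is that for a suitable grid and large $K$,
\begin{equation}\label{new}
\|\cA_h^{-\alpha}v-\widehat U_K\|\le C\lambda_*^{-\alpha}K^{-\alpha/d}e^{-2\pi\sqrt{\alpha K}}\|v\|.
\end{equation}
No eigenvalue or eigenvector of $\cA_h$ has to be known. By \eqref{stahl}, no rational function of degree $K$ fixed in advance achieves \eqref{new} for all operators satisfying \eqref{weyl}, once $K$ is large.

Theorem~\ref{thmC} is a lower bound for all rational methods, even if their poles and coefficients depend on $\cA_h$ and $v$. It shows that \eqref{new} is optimal, up to $C$, under \eqref{weyl}, and also for the finite element Laplacian on an interval.

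Several ideas come from earlier work. Raising the order by a backward step is the principle of composition methods \cite{Yoshida}, and geometric patterns of zeros and poles appear in \cite{Oust}. The projected scheme is a rational Krylov method \cite{Guettel}, and it takes most of its poles from BURA, as in \cite{DH}. Discreteness of the spectrum is known to accelerate conjugate gradients \cite{AL} and, in the sense of $n$th root asymptotics, the rational Arnoldi method \cite{BG}. Our lower bound uses the classical positivity argument for Markov functions (see \cite{BBL}) and tapered points (see \cite{TNW}).

\section{Pad\'e approximations}

By \cite[(2.10) and Proposition 2.1]{Duan},
\begin{equation}\label{factor}
r_m(x)=\prod_{i=1}^m\frac{1+\zeta_ix}{1+\xi_ix},\qquad 0<\zeta_1<\xi_1<\dots<\zeta_m<\xi_m<1 .
\end{equation}
In particular, $0<r_m\le1$ on $[0,\infty)$. For $m=1$ we have $\zeta_1=(1-\alpha)/2$ and $\xi_1=(1+\alpha)/2$.

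A \emph{grid} is a sequence of nonnegative numbers with $t_0=0$ and $t_K=1$. It need not increase. The step from $t$ to $t'=t+k$ applies the operator
\[
\prod_{i=1}^m\big(\delta\cI+(t+\zeta_ik)\cB\big)\big(\delta\cI+(t+\xi_ik)\cB\big)^{-1},
\]
so only positive definite systems occur, whatever the sign of $k$. Define the \emph{defect} of this step on a function $g$ by
\[
D_{t,t'}g=\alpha\big[g(t')-g(t)\big]-\sum_{i=1}^m\big[g(t+\xi_ik)-g(t+\zeta_ik)\big].
\]
For $\lambda>\delta$ put $b=(\lambda-\delta)/\delta$ and $g_b(t)=\log(1+tb)$. Taking logarithms and telescoping, we find that $U_K=\mu(\cA_h)v$, where
\begin{equation}\label{mu}
\mu(\lambda)=\lambda^{-\alpha}e^{\cE(\lambda)},\qquad \cE(\lambda)=\sum_{l=1}^KD_{t_{l-1},t_l}\,g_b .
\end{equation}

\begin{proposition}\label{peano}
There is a continuous function $\kappa\ge0$ on $[0,1]$, not identically zero, such that for smooth $g$ and $k$ of either sign,
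\[
D_{t,t+k}\,g=k^{2m+1}\int_0^1\kappa(u)\,g^{(2m+1)}(t+uk)\,du .
\]
\end{proposition}

\begin{proof}
By an affine change of variable we may take $t=0$ and $k=1$. The Pad\'e conditions say that $D_{0,1}g_b=\log[(1+b)^\alpha r_m(b)]=O(b^{2m+1})$ as $b\to0$. Hence $D_{0,1}$ annihilates polynomials of degree at most $2m$.

We have $D_{0,1}g=\int_0^1\kappa_0g'$ with $\kappa_0=\alpha-\sum_i\mathbf 1_{[\zeta_i,\xi_i]}$. Thus $\kappa_0$ is orthogonal to polynomials of degree less than $2m$, and the functions $\kappa_j(u)=\int_0^u\kappa_{j-1}$, $1\le j\le2m$, vanish at $0$ and $1$. Integration by parts gives the formula with $\kappa=\kappa_{2m}$.

The function $\kappa_0$ has $2m$ sign changes. By Rolle's theorem, $\kappa_j$ has fewer sign changes than $\kappa_{j-1}$. So $\kappa$ has none, and it is positive for small $u>0$.
\end{proof}

Set $c_m=(2m)!\int_0^1\kappa>0$.

\begin{corollary}\label{barrier}
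On every increasing grid, and for every $v\in V_h$,
\[
\|\cA_h^{-\alpha}v-U_K\|\ge c_m(1-\delta/\lambda_1)^{2m+1}K^{-2m}\|\cA_h^{-\alpha}v\|.
\]
\end{corollary}

\begin{proof}
On $[0,1]$ we have $g_b^{(2m+1)}\ge(2m)!\,(b/(1+b))^{2m+1}$, and $b/(1+b)=1-\delta/\lambda$. Also $\sum_lk_l^{2m+1}\ge K^{-2m}$. Now use Proposition~\ref{peano}, \eqref{mu} and $e^{\cE}-1\ge\cE$.
\end{proof}

The defect of the step from $t>0$ to $te^y$ on the function $\log$ does not depend on $t$. We call it $\varphi(y)$. By Proposition~\ref{peano},
\begin{equation}\label{phi}
\varphi(y)=\alpha y+\log r_m(e^y-1)=c_my^{2m+1}+O(y^{2m+2}),\qquad y\to0 .
\end{equation}

\section{The time stepping schemes and their analysis}

In this section $\cA_h$ is any symmetric operator on a finite dimensional inner product space $V_h$, with $\lambda_1\ge\lambda_*>0$.

\subsection{Time stepping on geometric grids with backward steps}
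Constants in this subsection depend only on $\alpha$ and $m$. For a large integer $N$, set
\begin{equation}\label{par}
T=\pi\sqrt{\frac{2\alpha N}{1+\alpha}},\qquad\Delta=\frac{2\pi^2}T,\qquad\delta=\lambda_*e^{-T}.
\end{equation}
Then $N\Delta=T+T/\alpha$. Choose $y\in(\Delta,2\Delta)$ with
\begin{equation}\label{y}
2\varphi(y)+\varphi(\Delta-2y)=0 .
\end{equation}
This is possible for large $N$. Indeed, by \eqref{phi} the left side is positive at $y=\Delta$, and it is negative at $y=2\Delta$ because $2^{2m+2}<3^{2m+1}$.

The \emph{block} starting at $t>0$ consists of the three steps
\[
t\ \to\ te^{\Delta-2y}\ \to\ te^{\Delta-y}\ \to\ te^{\Delta}.
\]
The sum of their defects on $g$ has the form $\sum_i\epsilon_i\,g(te^{s_i})$, where $\epsilon_i$ and $s_i$ do not depend on $t$ or $g$. It vanishes for $g=1$ and, by \eqref{y}, for $g=\log$. Thus
\begin{equation}\label{mom}
\sum_i\epsilon_i=\sum_i\epsilon_is_i=0,\qquad\sum_i|\epsilon_i|\le6m+6,\qquad|s_i|\le3\Delta .
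\end{equation}
Put $\gamma=(2\Delta)^{-1}\sum_i\epsilon_is_i^2$, so that $|\gamma|\le C\Delta$. By \eqref{phi}, the values of $2\varphi(\eta)+\varphi(-2\eta)$ for $|\eta|\le1$ cover a neighbourhood of zero. For large $N$ we may therefore choose $\eta\in[-1,1]$ with
\begin{equation}\label{eta}
2\varphi(\eta)+\varphi(-2\eta)=-\gamma .
\end{equation}

\begin{algorithm}\label{algA}
Apply \eqref{rec}, with $\delta$ from \eqref{par}, along the following $K=3N+4$ steps.
\begin{enumerate}
\item[(a)] Step from $0$ to $t_1=e^{-N\Delta}$.
\item[(b)] Perform $N$ consecutive blocks, arriving at $t=1$.
\item[(c)] Make three steps that change $\log t$ by $\eta$, $\eta$ and $-2\eta$, taking the negative increments first.
\end{enumerate}
\end{algorithm}

All nodes lie in $[0,1]$. The grid is determined by the two scalar equations \eqref{y} and \eqref{eta}.

\begin{theorem}\label{thmA}
There are $C$ and $N_0$, depending only on $\alpha$ and $m$, such that for $N\ge N_0$ Algorithm~\ref{algA} satisfies
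\[
\|\cA_h^{-\alpha}v-U_K\|\le C\lambda_*^{-\alpha}\exp\Big(-\pi\sqrt{\tfrac{2\alpha K}{3(1+\alpha)}}\Big)\|v\|\qquad\text{for all }v\in V_h .
\]
\end{theorem}

\begin{proof}
Fix $\lambda\ge\lambda_*$, so that $1/b\le Ce^{-T}$. We estimate the contributions of (a), (b) and (c) to $\cE=\cE(\lambda)$.

Let $F(s)=\log(1+e^s)$ and $\Psi(s)=\sum_i\epsilon_iF(s+s_i)$. Part (b) contributes $\sum_{j=1}^N\Psi(\log b-j\Delta)$. Since $F''(s)=1/(4\cosh^2(s/2))\le e^{-|s|}$, Taylor's formula and \eqref{mom} give
\begin{equation}\label{decay}
|\Psi(s)|\le C\Delta^2e^{-|s|}.
\end{equation}
The Fourier transform $\int F''(s)e^{-\mathrm i\omega s}ds$ equals $\pi\omega/\sinh\pi\omega$. Hence
\[
\widehat\Psi(\omega)=-\frac{\pi}{\omega\sinh\pi\omega}\sum_i\epsilon_ie^{\mathrm i\omega s_i},\qquad\widehat\Psi(0)=\Delta\gamma .
\]
By Poisson's summation formula,
\[
\Big|\sum_{j\in\mathbb Z}\Psi(s-j\Delta)-\gamma\Big|
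\le\sum_{k\ge1}\frac{6m+6}{k\sinh(2\pi^2k/\Delta)}\le Ce^{-T}.
\]
Take $s=\log b$. By \eqref{decay}, the terms with $j\le0$ sum to $O(1/b)$, those with $j>N$ sum to $O(t_1b)$, and the sum of all absolute values is $O(1)$.

The nodes in part (c) lie in $[e^{-2},1]$, where $g_b(t)=\log b+\log t+O(1/b)$. By \eqref{eta}, this part contributes $-\gamma+O(1/b)$. The joint contribution $\cE'$ of (b) and (c) therefore satisfies
\[
|\cE'|\le C\min\{1,\;e^{-T}+t_1b\}.
\]

Part (a) contributes $\log[(1+t_1b)^\alpha r_m(t_1b)]$. This lies in $[0,\alpha\log(1+t_1b)]$, by Proposition~\ref{peano} and $r_m\le1$.

It follows that $|e^{\cE}-1|\le C(e^{-T}+t_1b)$ if $t_1b\le1$, and $|e^{\cE}-1|\le C(t_1b)^\alpha$ if $t_1b>1$. In both cases, since $b\le\lambda/\delta$,
\[
|\mu(\lambda)-\lambda^{-\alpha}|\le C\lambda^{-\alpha}\big(e^{-T}+(t_1b)^\alpha\big)
\le C\big(\lambda_*^{-\alpha}e^{-T}+(t_1/\delta)^\alpha\big).
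\]
By \eqref{par}, $(t_1/\delta)^\alpha=\lambda_*^{-\alpha}e^{-T}$. Expanding $v$ in eigenvectors and inserting $N=(K-4)/3$ completes the proof.
\end{proof}

\subsection{Time stepping followed by Galerkin projection}
We now assume \eqref{weyl}. For a subspace $\cW\subset V_h$, define $\cA_\cW:\cW\to\cW$ by
\[
(\cA_\cW w,\phi)=(\cA_hw,\phi)\qquad\text{for all }w,\phi\in\cW .
\]
The next proposition shows that $O(J)$ additional shifts remove the part of the spectrum below $\lambda_*J^{2/d}$ from the approximation problem, wherever those eigenvalues lie.

\begin{proposition}\label{defl}
There is a constant $C_d$, depending only on $d$, with the following property. Assume \eqref{weyl}. Let $J\ge1$ and $\nu\ge C_dJ$ be integers, and put $\Lambda=\lambda_*J^{2/d}$. Suppose that
\begin{equation}\label{stj}
r(\lambda)=w_0+\sum_{i=1}^n\frac{w_i}{\lambda+\sigma_i},\qquad w_0,\dots,w_n\ge0,\quad\sigma_i>0,
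\end{equation}
satisfies $|\lambda^{-\alpha}-r(\lambda)|\le E\Lambda^{-\alpha}$ on $[\Lambda,\max\{\Lambda,\lambda_M\}]$, with $E\le1$. Let $\sigma_{n+1},\dots,\sigma_{n+\nu}$ be distinct points of $[\Lambda/2,\Lambda]$. If $\cW$ contains $v$ and $(\cA_h+\sigma_i\cI)^{-1}v$ for all $i\le n+\nu$, then
\[
\|\cA_h^{-\alpha}v-\cA_\cW^{-\alpha}v\|\le2\Lambda^{-\alpha}\big(E+e^{C_dJ}2^{-\nu}\big)\|v\|.
\]
\end{proposition}

\begin{proof}
We use the variable $x=\Lambda/\lambda$. Let $X=\{x_1>x_2>\cdots\}$ be the image of the union of the spectra of $\cA_h$ and $\cA_\cW$. By the min--max principle, $\cA_\cW$ also satisfies \eqref{weyl}. So $X$ has at most $2Jx^{-d/2}$ points in $[x,\infty)$, that is, $x_j\le(2J/j)^{2/d}$. If $x_1,\dots,x_I$ are the points exceeding $1/10$, then
\begin{equation}\label{count}
I\le2\cdot10^{d/2}J,\qquad x_j\le4J^2,\qquad\prod_{j\le I}x_j\le\Big(\frac{(2J)^I}{I!}\Big)^{2/d}\le e^{4J/d}.
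\end{equation}
We take $C_d\ge2\cdot10^{d/2}$, so that $\nu\ge I$.

The error $f(z)=z^\alpha-\Lambda^\alpha r(\Lambda/z)$ is analytic for $\operatorname{Re}z>0$. The function $r(\Lambda/z)$ is a nonnegative combination of $1$ and of terms $z/(z+p)$ with $p>0$. For $\operatorname{Re}z\ge1/2$, each of these is bounded in modulus by $2|z|$ times its value at $z=1$. As $\Lambda^\alpha r(\Lambda)\le2$, we obtain
\begin{equation}\label{fbound}
|f(z)|\le6|z|,\qquad\operatorname{Re}z\ge1/2 .
\end{equation}

\emph{A correction term.} Put $p_i=\Lambda/\sigma_{n+i}\in[1,2]$ and
\[
R(z)=z^{\nu-I}\,\frac{\prod_{j\le I}(z-x_j)}{\prod_{i\le\nu}(z+p_i)} .
\]
Chebyshev's bound for monic polynomials provides $x_*\in[1/2,1]$ with $\prod_{j\le I}|x_*-x_j|\ge8^{-I}$. Define
\[
\chi(x)=\sum_{x_j>x_*}\frac{f(x_j)}{R'(x_j)}\,\frac{R(x)}{x-x_j}.
\]
Then $\chi(x_j)=f(x_j)$ if $x_j>x_*$, and $\chi(x_j)=0$ if $1/10<x_j<x_*$.

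To estimate $\chi$ on $[0,1/10]$, let $\Gamma$ be the boundary of the half-disc $\{\operatorname{Re}z>x_*,\ |z-x_*|<8J^2\}$. For $x\in[0,1/10]$, the residue theorem gives
\[
\chi(x)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{R(x)}{R(z)}\,\frac{f(z)}{x-z}\,dz,
\]
and \eqref{count} gives $|R(x)|\le10^{-(\nu-I)}e^{4J/d}$.

On $\Gamma$ we have $|z/(z+p_i)|\ge1/5$. We claim that also
\[
\prod_{j\le I}\frac{|z-x_j|}{|z+p_j|}\ge32^{-I}\qquad\text{on }\Gamma .
\]
Let first $z=x_*+\mathrm i\tau$. Then $|z-x_j|\ge\max\{|x_*-x_j|,|\tau|\}$ and $|z+p_j|\le3+|\tau|$. For $|\tau|\le1$ the claim follows from the choice of $x_*$. For $|\tau|\ge1$ every factor is at least $1/4$. On the arc, $|z-x_j|\ge4J^2$ and $|z+p_j|\le8J^2+3$, so again every factor is at least $1/4$.

Hence $|R|\ge5^{-(\nu-I)}32^{-I}$ on $\Gamma$. With \eqref{fbound}, and after enlarging $C_d$,
\[
|\chi(x)|\le CJ^4\,64^I\,e^{4J/d}\,2^{-\nu}\le e^{C_dJ}2^{-\nu},\qquad0\le x\le1/10 .
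\]
Since $|f|\le E$ on $X\cap(0,1]$, we conclude that
\begin{equation}\label{onX}
|f-\chi|\le E+e^{C_dJ}2^{-\nu}\qquad\text{on all of }X .
\end{equation}

\emph{Exactness of the projection.} The function $\widetilde r(\lambda)=r(\lambda)+\Lambda^{-\alpha}\chi(\Lambda/\lambda)$ is a linear combination of $1$ and the $(\lambda+\sigma_i)^{-1}$, $i\le n+\nu$. Each vector $(\cA_h+\sigma_i\cI)^{-1}v$ lies in $\cW$, so it equals its Galerkin approximation $(\cA_\cW+\sigma_i\cI)^{-1}v$. Thus $\widetilde r(\cA_h)v=\widetilde r(\cA_\cW)v$, and
\[
\cA_h^{-\alpha}v-\cA_\cW^{-\alpha}v=\big(\cA_h^{-\alpha}-\widetilde r(\cA_h)\big)v-\big(\cA_\cW^{-\alpha}-\widetilde r(\cA_\cW)\big)v .
\]
As $\lambda^{-\alpha}-\widetilde r(\lambda)=\Lambda^{-\alpha}(f-\chi)(\Lambda/\lambda)$, both terms are bounded by means of \eqref{onX}.
\end{proof}

\begin{algorithm}\label{algB}
Take $m=1$, $\delta=\lambda_*/2$ and a grid with $K$ steps.
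\begin{enumerate}
\item[(a)] Compute $U_0,\dots,U_K$ by \eqref{rec}.
\item[(b)] Set $\cW=\operatorname{span}\{U_0,\dots,U_K\}$ and $\widehat U_K=\cA_\cW^{-\alpha}v$.
\end{enumerate}
\end{algorithm}

Part (a) uses $K$ solves. Part (b) uses the numbers $(U_i,U_j)$ and $(\cA_hU_i,U_j)$ and an eigenvalue problem of order at most $K+1$.

\begin{theorem}\label{thmB}
There are $C$ and $K_0$, depending only on $\alpha$ and $d$, with the following property. For each $K\ge K_0$ there is a grid in $[0,2)$, depending only on $\alpha$, $d$ and $K$, such that Algorithm~\ref{algB} satisfies
\[
\|\cA_h^{-\alpha}v-\widehat U_K\|\le C\lambda_*^{-\alpha}K^{-\alpha/d}e^{-2\pi\sqrt{\alpha K}}\|v\|
\]
for every $\cA_h$ obeying \eqref{weyl} and every $v\in V_h$.
\end{theorem}

\begin{proof}
By scaling we may take $\lambda_*=1$. Let $J=\lceil\sqrt K\rceil$ and $\Lambda=J^{2/d}$. Let $\nu$ be the least integer with $e^{C_dJ}2^{-\nu}\le e^{-2\pi J}$, and put $n=K-1-\nu$. Then $C_dJ\le\nu\le C\sqrt K$, so $\sqrt n\ge\sqrt K-C$ for large $K$.

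\emph{The shifts.} Let $r^*$ be the best approximant of degree $n$ to $x^\alpha$ on $[0,1]$. It is known that $r^*(1/\lambda)$ has the form \eqref{stj} with $n$ distinct shifts; see \cite{Stahl,HLMMP}. The function $\Lambda^{-\alpha}r^*(\Lambda/\lambda)$ has the same form, and its error on $[\Lambda,\infty)$ is at most $E_n\Lambda^{-\alpha}$. The error stays below $2E_n\Lambda^{-\alpha}$ when each shift moves in a sufficiently small open interval.

Fix such intervals, together with $\nu$ open intervals in $[\Lambda/2,\Lambda]$, all pairwise disjoint. For any choice of one shift from each interval, Proposition~\ref{defl} applies with $E=2E_n$. By \eqref{stahl}, its bound is at most
\[
2J^{-2\alpha/d}\big(2E_n+e^{-2\pi J}\big)\|v\|\le CK^{-\alpha/d}e^{-2\pi\sqrt{\alpha K}}\|v\| .
\]
It remains to choose the shifts and the grid so that $\cW$ contains the required vectors.

\emph{The grid.} For $m=1$ we have $U_l=\mu_l(\cA_h)v$, where
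\[
\mu_l(\lambda)=\delta^{-\alpha}\prod_{i\le l}\frac{\delta+\widetilde\theta_i(\lambda-\delta)}{\delta+\theta_i(\lambda-\delta)},\qquad
\theta_i=t_{i-1}+\tfrac{1+\alpha}2k_i,\quad\widetilde\theta_i=\theta_i-\alpha k_i .
\]
Number the $K-1$ intervals from right to left. For $l=1,\dots,K-1$ in turn, choose $\sigma_l$ in the $l$th interval so that $\theta_l=\delta/(\delta+\sigma_l)$ differs from $t_{l-1},\widetilde\theta_1,\dots,\widetilde\theta_{l-1}$. This value of $\theta_l$ is produced by the node
\[
t_l=\tfrac2{1+\alpha}\theta_l-\tfrac{1-\alpha}{1+\alpha}t_{l-1}.
\]
The $\theta_l$ increase, so induction gives $0<t_l\le2\theta_l/(1+\alpha)<2$. Finally, set $t_K=1$.

For $l<K$ we have $k_l\ne0$, so $\widetilde\theta_l\ne\theta_l$ as well. Hence $\mu_l$ has a pole at $-\sigma_l$, which $\mu_0,\dots,\mu_{l-1}$ do not have. The functions $\mu_0,\dots,\mu_{K-1}$ are thus linearly independent. They lie in the $K$-dimensional space spanned by $1$ and the $(\lambda+\sigma_l)^{-1}$, and so they span it. Therefore $\cW$ contains $v$ and every $(\cA_h+\sigma_l\cI)^{-1}v$.
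\end{proof}

\begin{remark}
For fixed $h$ and very large $K$, geometric bounds depending on $\lambda_M$ are smaller than any root-exponential bound. Proposition~\ref{defl} also applies in that range, with the interpolants of \cite{BBL} in place of $r^*$. The relevant interval is then $[\Lambda,\lambda_M]$ instead of $[\lambda_1,\lambda_M]$.
\end{remark}

\section{Finite element operators and optimality of the estimate}

Li and Yau \cite{LY} proved that the $j$th Dirichlet eigenvalue of the Laplacian on $\Omega$ is at least $\frac{4\pi^2d}{d+2}\big(j/(\omega_d|\Omega|)\big)^{2/d}$, where $\omega_d$ is the volume of the unit ball. The min--max principle and $A(w,w)\ge a_0\|\nabla w\|^2$ then give the following.

\begin{corollary}
For the form \eqref{form} and every finite dimensional $V_h\subset H_0^1(\Omega)$, condition \eqref{weyl}, and hence the estimate of Theorem~\ref{thmB}, holds with
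\[
\lambda_*=\frac{4\pi^2d\,a_0}{d+2}\,(\omega_d|\Omega|)^{-2/d}.
\]
\end{corollary}

We turn to lower bounds. A rational function has \emph{degree at most $n$} if it is a quotient of polynomials of degree at most $n$, possibly with complex coefficients. Suppose that a method starts from $v$, forms linear combinations, and applies $\cA_h$ or a shifted inverse $n$ times in all. Its output is then $r(\cA_h)v$ with $r$ of degree at most $n$, however the shifts and coefficients were selected. Algorithm~\ref{algB} is of this type, with $n=K$.

Let $G(s)=\log\coth(|s|/4)$. On $(0,\infty)$ this function is decreasing and convex, with
\begin{equation}\label{G}
G'(s)=-\frac1{2\sinh(s/2)},\qquad G(s)\ge\log\frac4s,\qquad\int_0^\infty G=\frac{\pi^2}2,\qquad G(3/2)>1 .
\end{equation}
For a finite set $Z\subset\RR$ and $s\in Z$, put $G_Z(s)=\sum_{s'\in Z\setminus\{s\}}G(s-s')$.

\begin{lemma}\label{dual}
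Let $r$ have degree at most $n$, let $Z$ have at least $2n+2$ points, and suppose that $r(e^s)$ is finite for $s\in Z$. Then
\[
\sup_{u\in\RR}\ \sum_{s\in Z}\big|e^{-\alpha s}-r(e^s)\big|\,e^{\alpha s+G_Z(s)}\,e^{-|s-u|/2}\ \ge\ \frac{\sin\pi\alpha}4 .
\]
\end{lemma}

\begin{proof}
Write $Z=\{s_1,\dots,s_p\}$, $z_j=e^{s_j}$, and $r=P/Q$ in lowest terms. The polynomial $S(z)=Q(z)\overline{Q(\bar z)}$ is nonnegative on $\RR$. Both $S$ and $Sr$ are polynomials of degree at most $2n\le p-2$.

Take the divided difference of $S(z)(z^{-\alpha}-r(z))$ at $z_1,\dots,z_p$. It annihilates $Sr$, and it maps $S(z)/(z+t)$ to $(-1)^{p-1}S(-t)/\prod_j(z_j+t)$. Since $z^{-\alpha}=\frac{\sin\pi\alpha}\pi\int_0^\infty t^{-\alpha}(z+t)^{-1}dt$, we obtain
\begin{equation}\label{dd}
\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{S(-t)\,t^{-\alpha}}{\prod_j(z_j+t)}\,dt
\le\sum_j\frac{S(z_j)\,|z_j^{-\alpha}-r(z_j)|}{\prod_{i\ne j}|z_j-z_i|}.
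\end{equation}

The function $\Theta(z)=S(z)z^{1-\alpha}\prod_j(\sqrt z+\sqrt{z_j})^{-2}$ is bounded and analytic off $(-\infty,0]$. Its modulus at $z=-e^u$ has the same value $H(u)$ on both sides of the cut. The integral in \eqref{dd} equals $\int_\RR H\in(0,\infty)$, and
\[
\frac{S(z_j)}{\prod_{i\ne j}|z_j-z_i|}=4e^{\alpha s_j+G_Z(s_j)}\,\Theta(z_j).
\]
Poisson's formula for the strip $|\operatorname{Im}s|<\pi$ gives
\[
\Theta(z_j)\le\int_\RR\frac{H(u)\,du}{2\pi\cosh((s_j-u)/2)}\le\frac1\pi\int_\RR H(u)e^{-|s_j-u|/2}\,du .
\]
Insert the last two formulas in \eqref{dd} and divide by $\int_\RR H$.
\end{proof}

\begin{theorem}\label{thmC}
Let $0<\widehat\lambda_1\le\widehat\lambda_2\le\cdots$ tend to infinity and satisfy
\begin{equation}\label{gap}
\log(\widehat\lambda_{j+1}/\widehat\lambda_j)\le C_0\widehat\lambda_j^{-\beta}\qquad\text{for all }j,
\end{equation}
with some $C_0,\beta>0$. Let $\cA_h$ be symmetric positive definite operators whose $j$th eigenvalues tend to $\widehat\lambda_j$ as $h\to0$, for each $j$. Then there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $h\le h_0(n)$ there is $v\in V_h$, $\|v\|=1$, such that
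\[
\|\cA_h^{-\alpha}v-r(\cA_h)v\|\ge c\,n^{-\alpha/(2\beta)}e^{-2\pi\sqrt{\alpha n}}
\]
for every $r$ of degree at most $n$ without poles on the spectrum of $\cA_h$.
\end{theorem}

\begin{proof}
Constants do not depend on $n$, $h$ or $r$, and $n$ is large. By \eqref{gap}, every large $u$ lies within $C_1e^{-\beta u}$ of some $\log\widehat\lambda_i$. Set
\[
\vartheta=\pi\sqrt{2/\alpha},\qquad p=2n+2+\lceil2\vartheta\sqrt n\rceil,\qquad\beta'=\min\{\beta,1/8\}.
\]
For $1\le j\le p$, let $\rho_j=2\sqrt j/\vartheta$. With $\Lambda=(8C_1\rho_p)^{1/\beta}$, define
\[
u_j=\log\Lambda+\vartheta(\sqrt p-\sqrt j),\qquad\tau_j=\frac{e^{-\beta'(u_j-\log\Lambda)}}{4\rho_p}.
\]
Then $C_1e^{-\beta u_j}\le\tau_j/2$. For small $h$ there are therefore eigenvalues $e^{s_j}$ of $\cA_h$ with $|s_j-u_j|\le\tau_j$. Since $|u_i-u_j|\ge|i-j|/\rho_p$, we have $|s_i-s_j|\ge|u_i-u_j|/2$. In particular, the $s_j$ are distinct. Let $Z=\{s_1,\dots,s_p\}$, and let $\psi_j$ be corresponding unit eigenvectors.

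Group the indices into the windows $W_k=\{j:k\le u_j-\log\Lambda<k+1\}$, $k\ge0$, and discard the empty ones. Their number $L$ is at most $\vartheta\sqrt p+1$, and $|W_k|\le2\rho_j+1\le C\rho_j$ for $j\in W_k$. We take
\[
v=\sum_k\sum_{j\in W_k}(L|W_k|)^{-1/2}\psi_j .
\]

\emph{Step 1: a bound for $G_Z$.} For $i<j$ we have $u_i-u_j\ge(j-i)/\rho_j$. By convexity,
\[
\sum_{i<j}G(u_i-u_j)\le\int_{1/2}^\infty G(x/\rho_j)\,dx\le\frac{\pi^2\rho_j}2-\frac12G\Big(\frac1{2\rho_j}\Big).
\]
The function $x\mapsto G(\vartheta(\sqrt x-\sqrt j))$ is convex for $x>j$, and it is at least $G(1/(2\rho_j))$ on $(j,j+1/2]$. The same comparison, with the substitution $u=\vartheta(\sqrt x-\sqrt j)$, gives
\[
\sum_{i>j}G(u_i-u_j)\le\int_0^\infty G(u)\Big(\rho_j+\frac{2u}{\vartheta^2}\Big)du-\frac12G\Big(\frac1{2\rho_j}\Big).
\]
By \eqref{G}, the two sums together are at most $\pi^2\rho_j-\log\rho_j+C$.

Next we pass from $u_j$ to $s_j$. As $\tau_i\le\tau_je^{|u_i-u_j|/8}$, the mean value theorem gives
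\[
|G(s_i-s_j)-G(u_i-u_j)|\le\tau_j\Phi(|u_i-u_j|),\qquad\Phi(u)=\frac{e^{u/8}}{\sinh(u/4)} .
\]
The function $\Phi$ decreases, and $\sum_{i\ge1}\Phi(i/\rho_p)\le C\rho_p\log n$. For $j\in W_k$, the total change is thus at most $C_2e^{-\beta'k}\log n$.

Finally, $\alpha u_j+\pi^2\rho_j=\alpha\log\Lambda+\pi\sqrt{2\alpha p}$, and $\pi\sqrt{2\alpha p}\le2\pi\sqrt{\alpha n}+C$. With $Y=\Lambda^\alpha e^{2\pi\sqrt{\alpha n}}$, we have shown that
\begin{equation}\label{pot}
e^{\alpha s_j+G_Z(s_j)}\le\frac{CY}{|W_k|}\exp\big(C_2e^{-\beta'k}\log n\big),\qquad j\in W_k .
\end{equation}

\emph{Step 2: removing points where the error is large.} Fix $r$. Let $\varepsilon_k$ be the mean of $|e^{-\alpha s_j}-r(e^{s_j})|$ over $j\in W_k$, and let $\bar\varepsilon=L^{-1}\sum_k\varepsilon_k$. By Lemma~\ref{dual}, $\bar\varepsilon>0$. From the window $W_k$ remove
\[
\lfloor\varepsilon_k/\bar\varepsilon\rfloor+\lfloor C_2e^{-\beta'k}\log n\rfloor
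\]
points, or all of its points if it has fewer. In total at most $L+C\log n\le2\vartheta\sqrt n$ points are removed. The remaining set $Z'$ has at least $2n+2$ points.

Points of one window are at distance at most $3/2$ from each other. By \eqref{G}, each point removed from $W_k$ lowers $G_Z(s_j)$ by at least $1$ for the surviving $j\in W_k$. Removals from other windows also lower it. So \eqref{pot} gives
\[
\sum_{j\in W_k,\ s_j\in Z'}\big|e^{-\alpha s_j}-r(e^{s_j})\big|\,e^{\alpha s_j+G_{Z'}(s_j)}
\le CY\varepsilon_ke^{-\varepsilon_k/\bar\varepsilon}\le CY\bar\varepsilon .
\]
Moreover, $\sum_k\max_{j\in W_k}e^{-|s_j-u|/2}\le C$ for all $u$. Lemma~\ref{dual}, applied to $Z'$, now yields $\bar\varepsilon\ge c/Y$.

By the Cauchy--Schwarz inequality, $\|\cA_h^{-\alpha}v-r(\cA_h)v\|\ge\bar\varepsilon$. Since $\Lambda\le Cn^{1/(2\beta)}$, the theorem follows.
\end{proof}

\begin{corollary}
Among methods whose output is $r(\cA_h)v$ with $r$ of degree at most $K$, and among bounds that are uniform in $h$, the estimate of Theorem~\ref{thmB} is optimal up to a constant factor
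\begin{enumerate}
\item[(a)] in the class of operators satisfying \eqref{weyl}, for every $d$;
\item[(b)] for linear finite elements for the Dirichlet Laplacian on $(0,1)$.
\end{enumerate}
For linear finite elements for the Dirichlet Laplacian on $(0,1)^d$, no such bound is of smaller order than $K^{-\alpha}e^{-2\pi\sqrt{\alpha K}}$.
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thmC} to diagonal matrices of growing size with entries $\lambda_*j^{2/d}$. Here \eqref{gap} holds with $\beta=d/2$.

The spectrum of the Laplacian on $(0,1)^d$ contains $\pi^2(k^2+d-1)$ for all $k\ge1$, so \eqref{gap} holds with $\beta=1/2$. The finite element eigenvalues converge under uniform refinement. This proves the remaining assertions.
\end{proof}

\section{Conclusions}

The order $2m$ in \eqref{old} is a limitation of increasing grids. With backward steps, the same recurrence converges root-exponentially, uniformly in $h$.

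Under \eqref{weyl}, and hence for conforming discretizations of \eqref{form}, the projected scheme reaches the accuracy $\lambda_*^{-\alpha}e^{-T}\|v\|$ with
\[
\frac{T^2}{4\pi^2\alpha}-\frac{T\log T}{\pi^2d}+O(T)
\]
solves. BURA on the half-line needs $T^2/(4\pi^2\alpha)+O(T)$. Both displayed terms are optimal for rational methods in the class \eqref{weyl}.

The gain over BURA is asymptotic. We have not optimized the constants, and we report no numerical experiments. We also do not know whether the power $K^{-\alpha/d}$ is optimal for some fixed differential operator when $d\ge2$.

\end{document}
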